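\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Os}{O_{*}}
\newcommand{\Tf}{T_{\rm f}}
\newcommand{\Ts}{T_{\rm s}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\diag}{\operatorname{diag}}

\title{FEAST Without A Basis:\\ Eigenpairs Of Sparse Non-Hermitian Pencils\\ At Nearly The Cost Of Nested Dissection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contour integral eigensolvers such as FEAST aim to make eigenvectors as cheap as solutions of linear systems. This paper proves that a randomized variant achieves this, up to polylogarithmic factors, with no assumption on the spectrum. Let $A$ and $B$ be complex $n\times n$ matrices of norm at most one that share a nested dissection tree of logarithmic height. Let $\Tf$ and $\Ts$ be the costs of one multifrontal factorization and one solve on that tree. With high probability, the algorithm returns all eigenpairs in a given disk of a single pencil within distance $\varepsilon$ of $(A,B)$. It uses $(\Tf+e\Ts)\,{\rm polylog}(n/\varepsilon)$ bit operations, where $e$ counts the eigenvalues of that pencil in the disk of twice the radius. In particular, every matrix with a planar graph, including every nonsymmetric tridiagonal matrix, can be diagonalized with normwise backward error $\varepsilon$ in $n^2\,{\rm polylog}(n/\varepsilon)$ bit operations. With fast matrix multiplication the same holds on three-dimensional grids. The proof combines a random perturbation that regularizes the eigenproblem and preserves the fast solver with a form of FEAST that never orthogonalizes or recombines a basis. For Hermitian definite pencils and real intervals, the corresponding bound holds for every elimination ordering, and eigenvectors from different subintervals are $B$-orthogonal to accuracy $\varepsilon$.
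\end{abstract}

\noindent{\bf Key words.} generalized eigenvalue problem, spectral projection, nested dissection, pseudospectral shattering

\noindent{\bf AMS subject classifications.} 15A18, 65F15, 65F50, 68W20

\section{Introduction}

Large sparse eigenvalue problems are often solved by reducing them to linear systems. Polizzi's FEAST algorithm~\cite{polizzi} does so by applying a quadrature approximation of a spectral projector to a block of vectors. Tang and Polizzi~\cite{tp} identified FEAST as an accelerated subspace iteration and analyzed its convergence for Hermitian definite pencils. Their bounds depend on the distribution of the eigenvalues and on the position of spurious Ritz values. They observed that orthogonality can be lost when a cluster is divided between two search intervals, and they proposed the non-Hermitian case as the next problem. Behind these matters lies one question about cost. If a shifted matrix can be factored in time $\Tf$, and each solve then takes time $\Ts$, can $e$ eigenpairs be computed in time close to $\Tf+e\Ts$, whatever the spectrum?

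There are two obstacles. The first is the dense linear algebra. A Rayleigh--Ritz step on $e$ vectors of length $n$ costs order $ne^2$ with conventional matrix multiplication. Slicing the spectrum into groups of $m$ eigenvalues~\cite{kramer,evsl} gives a total of about $(e/m)\Tf+e\Ts+nem$. For all eigenpairs of a planar problem this is at best $n^{9/4}$. The second obstacle is nonnormality. The eigenvectors of a non-Hermitian matrix may be exponentially ill-conditioned, or may not form a basis. The known remedies add a perturbation that is dense or has a random pattern, and the perturbed matrix no longer has small separators.

This paper removes both obstacles. Theorem~\ref{thm:main} answers the question affirmatively, up to polylogarithmic factors and in the sense of backward error, for every pencil with a dissection tree of logarithmic height. There $e$ counts eigenvalues of the perturbed pencil in a disk twice as wide as the search disk. The pencil may be defective or singular. For planar graphs, and for three-dimensional grids with fast matrix multiplication, a complete diagonalization costs $n^2$ times a polylogarithmic factor, which is nearly the size of the output. Theorem~\ref{thm:herm} is a companion result for Hermitian definite pencils and arbitrary elimination orderings. The algorithms are randomized and use polylogarithmic precision.

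The closest earlier result is that of Banks, Garza-Vargas, Kulkarni and Srivastava~\cite{bgks}. They showed that a dense Gaussian perturbation separates the eigenvalues and conditions the eigenvectors of any matrix, an effect they called pseudospectral shattering, and deduced that diagonalization takes nearly matrix multiplication time. Demmel, Dumitriu and Schneider~\cite{dds} extended shattering to pencils. Shah, Srivastava and Zeng~\cite{ssz} obtained it by perturbing $n\,{\rm polylog}(n)$ randomly placed entries, and Colbrook~\cite{colbrook} gave a deterministic version in exact arithmetic. We know of no published algorithm that diagonalizes every nonsymmetric tridiagonal matrix, with a proved backward error, in less than matrix multiplication time. For Hermitian matrices of off-diagonal rank $r$, divide and conquer yields an implicit eigenvector matrix in $O(r^2n\log^2n)$ operations~\cite{ouxia}.

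On the side of projection methods, non-Hermitian versions of FEAST are developed in~\cite{kpt}. Reduced problems built from probed contour integrals go back to Sakurai and Sugiura~\cite{ss} and Beyn~\cite{beyn}, and structured probes are studied in~\cite{bgkl}. Nakatsukasa and Tropp~\cite{nt} replace orthogonalization by sketching, although assembling $e$ eigenvectors from a stored basis still costs order $ne^2$. Shao~\cite{shao} stabilizes the extraction of a simple eigenpair by a random test space. Our reduced problem uses the generalized Nystr\"om approximation~\cite{nak} with the balanced scaling of system realization~\cite{era}. Other borrowed ideas are credited where they are used.

\section{Overview}\label{sec:overview}

Throughout, $n\ge2$, $0<\varepsilon<1/2$, and norms are $2$-norms. The notation $\Ot$ hides powers of $\log(n/\varepsilon)$. Costs are bit operations. Input entries and continuous random variables are read to ${\rm polylog}(n/\varepsilon)$ bits, and search regions are specified with that many bits. We fix $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied stably in $O(k^\omega)$ arithmetic operations. Both $\omega=3$ and $\omega=2.38$ are admissible. A matrix of condition number $\kappa$ can then be inverted with relative error $u$ in $k^\omega\,{\rm polylog}(k\kappa/u)$ bit operations~\cite{ddh}.

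Call indices $i\ne j$ adjacent if $A$ or $B$ has a nonzero entry in position $(i,j)$ or $(j,i)$. A \emph{dissection tree}~\cite{george,lrt} is a rooted tree, with at most two children per node, together with a partition of $\{1,\dots,n\}$ into sets $J_v$ indexed by the nodes. Adjacent indices must belong to the same node, or to two nodes of which one is an ancestor of the other. Let $D_v$ be the union of the sets $J_u$ over the subtree at $v$. We allow $J_v$ to be empty, but not $D_v$. Let $\partial_v$ be the set of indices outside $D_v$ that are adjacent to $D_v$, and put
\begin{equation}\label{eq:cost}
b_v=\max\{1,|J_v|+|\partial_v|\},\qquad
\Tf=\sum_v b_v^{\omega},\qquad \Ts=\sum_v b_v^{\omega-1}.
\end{equation}
Thus $b_v$ is the order of the frontal matrix at $v$, and $\Tf+k\Ts$ is the usual bound for a multifrontal solution with $k$ right-hand sides.

The argument proceeds as follows.
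\begin{itemize}
\item Section~\ref{sec:asp} defines the approximate spectral projectors and the algorithm. It assumes a matrix with separated eigenvalues and a bounded eigenvector condition number.
\item Section~\ref{sec:analysis} proves that the algorithm finds each wanted eigenpair of such a matrix exactly once. The cost is $\Tf+e\Ts$ times logarithms of those bounds.
\item Section~\ref{sec:shatter} shows that every matrix with a shallow dissection tree is close to such a matrix for which shifted systems remain cheap.
\item Section~\ref{sec:main} combines these results into the two main theorems, and Section~\ref{sec:examples} evaluates them for band matrices, planar graphs and grids.
\end{itemize}

\section{Approximate Spectral Projectors on a Quadtree}\label{sec:asp}

In this section and the next, $N\ge n$ is a power of two that exceeds a large absolute constant, and $M=X\Lambda X^{-1}$, where $X$ has unit columns and
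\begin{equation}\label{eq:tame}
\|M\|\le N,\qquad \|X^{-1}\|\le N,\qquad |\lambda_i-\lambda_j|\ge 1/N\quad(i\ne j).
\end{equation}
The spectral projector of $\lambda_j$ is $P_j$. We write $\Os(t)$ for a quantity of norm at most $N^{c}t$, where $c$ is an absolute constant. The algorithm uses
\[
\tau=N^{-C},\qquad \delta=\sqrt\tau,\qquad q=2C\log_2N,
\]
where $C$ is a sufficiently large integer constant. The exponents hidden in $\Os$ do not depend on $C$. The remaining parameters are a block size $m$, $1\le m<n$, and a search region $\Omega$, which is a disk, a real interval, or $\C$.

\subsection{Construction of $\rho(M)$}

Draw $\xi$ uniformly from the unit square in $\C$. The square of side $8N$ centered at $\xi$ contains the spectrum. Repeated division into four half-open squares defines a quadtree, whose smallest squares have side $1/(8N)$ and are called \emph{cells}. There are $O(\log N)$ levels and $O(N^4)$ squares, of which few will be visited.

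For a square $\cQ$ with center $c$ and side $s$, the trapezoidal rule on the circle $|z-c|=s$ has nodes $\phi_k=c+s\exp(2\pi ik/q)$ and weights $w_k=(\phi_k-c)/q$. It gives
\begin{equation}\label{eq:rho}
\rho(\mu)=\frac{1}{1-((\mu-c)/s)^q}=\sum_{k=1}^q\frac{w_k}{\phi_k-\mu},
\qquad
\mu\rho(\mu)=\sum_{k=1}^q\frac{w_k\phi_k}{\phi_k-\mu}.
\end{equation}
Put $F=\rho(M)$. The same $q$ shifted solves apply both $F$ and $MF$ to a vector.

Let $d=N^{-9}$. For one square and one eigenvalue, the values of $\xi$ that put the eigenvalue within $d$ of the boundary of the square, or of its circle, cover an area $O(Nd)$. With probability $1-O(N^{-3})$ this happens for no square and no eigenvalue. Since $|1-w^q|\ge|1-|w||$, we then have
\begin{equation}\label{eq:filter}
F=\Os(1),\qquad |\rho|\ge\tfrac12\ \hbox{ on }\cQ,\qquad |\rho(\mu)|\le2\tau^2\ \hbox{ if }|\mu-c|\ge2s .
\end{equation}

\subsection{Sketches and dense subroutines}

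We use three published tools.

First, the subsampled randomized Hadamard transform~\cite{tropp,bg} is a random $p\times n$ matrix $S$, with $p=O(m\log^2N)$ and $\|S\|\le\sqrt{2n}$, such that $S$ and $S^*$ can be applied in $O(n\log n)$ arithmetic operations. For any fixed subspace of dimension $m+1$, with probability at least $1-N^{-7}$, we have $\|Sx\|\ge\|x\|/2$ throughout the subspace. We then say that $S$ \emph{preserves} it. If $p$ would exceed $n$, take $S=I$.

Second, a Hermitian matrix of order $p$ can be diagonalized, with backward error and loss of orthogonality $N^{-O(1)}$, in $p^\omega\,{\rm polylog}\,N$ bit operations~\cite{shah}. Let $Z=\Os(1)$ be $p\times p$. Diagonalize $Z^*Z$, collect the eigenvalues that are at least $\tau^2$ in $\Sigma^2$ and their eigenvectors in $V$, and set $U=ZV\Sigma^{-1}$. Up to errors below any prescribed power of $\tau$, this gives $U$ and $V$ with $r$ orthonormal columns and a diagonal $\Sigma$ such that
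\begin{equation}\label{eq:svd}
\|Z-U\Sigma V^*\|\le2\tau,\qquad \Sigma\succeq\tau I,\qquad \sigma_r(Z)\ge\tau/2\ \hbox{ if }r>0 .
\end{equation}

Third, for $H$ of order $r$ with $\|H\|\le1$, the algorithm of~\cite{bgks} returns a diagonal $\Theta$ and an invertible $Y$ with $\|H-Y\Theta Y^{-1}\|\le\delta$ and $\|Y\|\|Y^{-1}\|\le32r^{2.5}/\delta$. It uses $r^\omega\,{\rm polylog}(r/\delta)$ bit operations. After scaling, any $H=\Os(1)$ therefore yields
\begin{equation}\label{eq:small}
\wt H=Y\Theta Y^{-1}=H+\Os(\delta),\qquad \|Y\|\|Y^{-1}\|=\Os(1/\delta).
\end{equation}
The last two algorithms are randomized. Their output can be checked, so repetition reduces the failure probability to $N^{-7}$. Matrices of order below a constant are first padded with zeros, which affects none of the identities below.

\subsection{The algorithm}

Draw a vector $f$ with independent entries uniform on the unit disk. Each row of $X^{-1}$ has norm at least one, and so has an entry of modulus at least $n^{-1/2}$. Hence $\Pr(\|P_jf\|\le t)\le nt^2$, and with probability at least $1-N^{-2}$,
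\begin{equation}\label{eq:f}
\|P_jf\|\ge N^{-2}\qquad\hbox{for all }j.
\end{equation}

\medskip
\noindent{\it Algorithm FEAST Without a Basis.} Begin with the largest square. Discard any square that does not meet $\Omega$, and treat every other square $\cQ$ as follows.
\begin{enumerate}
\item Draw independent transforms $S$ and $G^*$. Use (\ref{eq:rho}) to compute $Z=SFG$, $Z'=SMFG$ and $SFf$.
\item Compute (\ref{eq:svd}). If $r>m$, \emph{reject} $\cQ$ and treat its four quarters instead. Otherwise \emph{accept} $\cQ$ and continue.
\item Form $H=\Sigma^{-1/2}U^*Z'V\Sigma^{-1/2}$ and compute (\ref{eq:small}). Call the diagonal entries $\theta_i$ of $\Theta$ Ritz values.
\item For each cell $\cC\subset\cQ$ that meets $\Omega$ and contains a Ritz value, compute
\[
y_\cC=V\Sigma^{-1/2}\,\Pi_\cC\,\Sigma^{-1/2}U^*SFf,\qquad\hbox{where }\Pi_\cC=Y\,1_\cC(\Theta)\,Y^{-1}.
\]
\item Compute $x_\cC=F(Gy_\cC)$ by a second round of shifted solves.
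\item If $\|x_\cC\|\ge N^{-3}$, report the center of $\cC$ and the vector $x_\cC/\|x_\cC\|$.
\end{enumerate}

Step 5 is where the dense cost disappears. Multiplying the stored matrix $FG$ by $y_\cC$ would cost $np$ per eigenvector. Applying $G$ and then $F$ costs one fast transform and $q$ solves. The matrices $\Pi_\cC$ are not formed: all the vectors $y_\cC$ are obtained together from a bounded number of products of order $p$.

\section{Accuracy and Cost of the Eigenpairs}\label{sec:analysis}

Fix a square. We assume that $G^*$ preserves the span of the leading $m+1$ right singular vectors of $F$. We also assume that $S$ preserves the spans of the leading $m+1$ left singular vectors of $F$ and of $FG$. These events, and those of Section~\ref{sec:asp}, hold for all squares at once with probability at least $1-1/N$.

The first lemma justifies the test in Step 2. It plays the role of the test for an undersized subspace in~\cite{tp}.

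\begin{lemma}\label{lem:rank}
If at most $m$ eigenvalues satisfy $|\lambda-c|<2s$, then the square is accepted. If the square is accepted, then $\sigma_{m+1}(F)\le8\tau$.
\end{lemma}
\begin{proof}
In the first case, (\ref{eq:tame}) and (\ref{eq:filter}) show that $F$ is within $\Os(\tau^2)$ of a matrix of rank at most $m$. Thus $\sigma_{m+1}(Z)=\Os(\tau^2)<\tau/2$, and $r\le m$.

In the second case $\sigma_{m+1}(Z)\le2\tau$. Let $U_1\Sigma_1V_1^*$ be the leading $m+1$ terms of the singular value decomposition of $F$. Since $U_1^*FG=\Sigma_1V_1^*G$, we have $\sigma_{m+1}(FG)\ge\sigma_{m+1}(F)/2$. The same argument on the left gives $\sigma_{m+1}(SFG)\ge\sigma_{m+1}(FG)/2$.
\end{proof}

The singular values of $F$ need not have a gap near $\tau$, and $H$ may have spurious eigenvalues. What we can prove is that $H$ is tied to $M$ on both sides. The following matrices occur only in the analysis:
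\[
L=FGV\Sigma^{-1/2},\qquad R=\Sigma^{-1/2}U^*SF .
\]
Note that $x_\cC=L\Pi_\cC Rf$.

\begin{lemma}\label{lem:inter}
For an accepted square, $L$, $R$ and $H$ are $\Os(1)$, and
\[
LR=F+\Os(\tau),\qquad ML-LH=\Os(\delta),\qquad RM-HR=\Os(\delta).
\]
\end{lemma}
\begin{proof}
Let $F_0$ be the leading $m$ terms of the singular value decomposition of $F$, so that $\|F-F_0\|\le8\tau$. The sketches preserve the ranges of $F_0$ and $F_0^*$. Hence there are matrices $\Phi$ and $\Psi$ of norm at most $2$ with $\Phi SF_0=F_0=F_0G\Psi$. With $\wt Z=U\Sigma V^*$, it follows that
\begin{equation}\label{eq:three}
FG=\Phi\wt Z+E_1,\qquad SF=\wt Z\Psi+E_2,\qquad F=\Phi\wt Z\Psi+E_3,
\end{equation}
where each $E_i=\Os(\tau)$. Since $\|\Sigma^{-1/2}\|\le1/\delta$, we obtain $L=\Phi U\Sigma^{1/2}+\Os(\delta)$ and $R=\Sigma^{1/2}V^*\Psi+\Os(\delta)$. Both are $\Os(1)$. Moreover,
\[
LR=\Phi\wt Z\Psi+\Phi UU^*E_2+E_1VV^*\Psi+E_1V\Sigma^{-1}U^*E_2=F+\Os(\tau).
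\]
Because $F$ commutes with $M$, we have $H=RMGV\Sigma^{-1/2}=\Sigma^{-1/2}U^*SML$. Therefore
\begin{align*}
LH&=(LR)MGV\Sigma^{-1/2}=ML+\Os(\delta),\\
HR&=\Sigma^{-1/2}U^*SM(LR)=RM+\Os(\delta).
\end{align*}
Finally, (\ref{eq:three}) gives two expressions for one matrix:
\[
U^*Z'V=\Sigma\,(V^*\Psi MGV)+\Os(\tau)=(U^*SM\Phi U)\,\Sigma+\Os(\tau).
\]
As $\Sigma\succeq\tau I$, its $(i,j)$ entry is $\Os(\min\{\Sigma_{ii},\Sigma_{jj}\})$. Division by $(\Sigma_{ii}\Sigma_{jj})^{1/2}$ shows that $H=\Os(1)$.
\end{proof}

Diagonalizing $H$ introduces a condition number of order $1/\delta$, which would cancel the accuracy of either relation alone. The two relations together supply a factor $\delta^2$.

\begin{lemma}\label{lem:extract}
For an accepted square and any cell $\cC$,
\[
L\Pi_\cC R=\sum_{\lambda_j\in\cC}\rho(\lambda_j)P_j+\Os(\delta).
\]
The sum has at most one term.
\end{lemma}
\begin{proof}
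The last assertion follows from (\ref{eq:tame}). Put $E_L=ML-L\wt H$ and $E_R=RM-\wt HR$. Both are $\Os(\delta)$. Let $\Pi_i$ be the product of column $i$ of $Y$ and row $i$ of $Y^{-1}$. Then
\[
(M-\theta_i)\,L\Pi_iR\,(M-\theta_i)=E_L\Pi_iE_R=\Os(\delta).
\]
So $L\Pi_iR=\Os(\delta)$ whenever $\theta_i$ is at least $d/4$ away from the spectrum of $M$. Eigenvalues are at least $d$ away from cell boundaries, and the lemma follows if $\cC$ contains no eigenvalue.

Suppose $\lambda_j\in\cC$. There are at most $N$ Ritz values. Hence some circle about $\lambda_j$, with radius between $d/4$ and $d/2$, stays at least $d/(8N+8)$ away from all of them. On this circle $(z-M)^{-1}=\Os(1)$ and $(z-\wt H)^{-1}=\Os(1/\delta)$. The definitions of $E_R$ and $E_L$ give, in turn,
\begin{align*}
(z-\wt H)^{-1}R&=\bigl[R-(z-\wt H)^{-1}E_R\bigr](z-M)^{-1}=\Os(1),\\
L(z-\wt H)^{-1}R&=(z-M)^{-1}\bigl[LR-E_L(z-\wt H)^{-1}R\bigr]=(z-M)^{-1}F+\Os(\delta).
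\end{align*}
Integration around the circle shows that the Ritz values inside it contribute $\rho(\lambda_j)P_j+\Os(\delta)$ to $L\Pi_\cC R$. The other Ritz values in $\cC$ are covered by the first paragraph.
\end{proof}

Let $e$ be the number of eigenvalues of $M$ in the concentric disk of twice the radius if $\Omega$ is a disk, and let $e=n$ if $\Omega=\C$. We use an interval $\Omega$ only when the spectrum is real, and then $e$ is the number of eigenvalues in $\Omega$ itself.

\begin{theorem}\label{thm:core}
Assume (\ref{eq:tame}), and let the shifted solves have error at most $N^{-C'}$ times the norm of the right-hand side, for a sufficiently large constant $C'$. With probability at least $1-1/N$, the following hold.
\begin{enumerate}
\item The algorithm reports one pair for each eigenvalue whose cell meets $\Omega$, and nothing else. The reported value is within $1/N$ of that eigenvalue, and the reported vector is within $1/N$ of a corresponding unit eigenvector.
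\item It treats $O((1+e/m)\log N)$ squares. Each needs $O(\log N)$ shifts, $O(m\log^2N)$ right-hand sides per shift, and $(nm+m^\omega)\,{\rm polylog}\,N$ further bit operations.
\end{enumerate}
The shifts have modulus $O(N)$ and belong to a random set of $N^{O(1)}$ points that is drawn without reference to $M$.
\end{theorem}
\begin{proof}
By (\ref{eq:tame}) and Lemma~\ref{lem:rank}, a cell is never rejected. So every cell that meets $\Omega$ lies in exactly one accepted square. If the cell contains no eigenvalue, Lemma~\ref{lem:extract} gives $x_\cC=\Os(\delta)$, and nothing is reported. If it contains $\lambda_j$, then
\[
L\Pi_\cC Rf=\rho(\lambda_j)P_jf+\Os(\delta),
\]
and the first term has norm at least $N^{-2}/2$ by (\ref{eq:filter}) and (\ref{eq:f}). In particular $\Pi_\cC\ne0$, so the cell is examined in Step 4. For $C$ large, it is reported with the stated accuracy.

Rounding does not change this argument. Errors in $Z$ and $H$ are absorbed in (\ref{eq:svd}) and (\ref{eq:small}). Given those decompositions, $x_\cC$ results from a bounded number of products with matrices of norm $\tau^{-O(1)}$. Absolute errors of a sufficiently high power of $\tau$ therefore change it by $\Os(\delta)$.

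It remains to count the rejected squares at one level. Each has more than $m$ eigenvalues in its disk $|z-c|<2s$, and each point lies in at most $25$ of these disks. Suppose $\Omega$ is a disk. If its radius is at least $3s$, these disks lie in the doubled disk, and there are at most $25e/m$ rejections. Otherwise only $O(1)$ squares meet $\Omega$. The first count also covers $\Omega=\C$. If $\Omega$ is an interval, only $O(1)$ of the disks contain an endpoint, and the others meet the real line inside $\Omega$. In every case there are $O(1+e/m)$ rejections per level. The cost per square is read off from Steps 1 to 6.
\end{proof}

We now balance the factorizations against the reduced problems.

\begin{corollary}\label{cor:cost}
In Theorem~\ref{thm:core}, suppose that one shift with $k$ right-hand sides costs $(\Tf+k\Ts)\,{\rm polylog}\,N$. Suppose also that a known integer $b\le n$ satisfies
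\begin{equation}\label{eq:bal}
n\le\Ts\le\Tf\le b\,\Ts,\qquad b^\omega=O(\Tf).
\end{equation}
Then, with probability $1-O(N^{-1}\log n)$ and without knowledge of $e$, the pairs in Theorem~\ref{thm:core} can be computed in $(\Tf+e\Ts)\,{\rm polylog}\,N$ bit operations.
\end{corollary}
\begin{proof}
For $k=1,2,4,\dots$, run the algorithm on the same quadtree with $m=\min\{k,\lceil b/2\rceil\}$. Abandon a run when the number of squares exceeds the bound of Theorem~\ref{thm:core} for $e=k$. A completed run is correct, and a run with $k\ge e$ is completed. By (\ref{eq:bal}), a run costs $(1+k/m)(\Tf+m\Ts)\,{\rm polylog}\,N$. If $m=k$, this is $(\Tf+k\Ts)\,{\rm polylog}\,N$. If $m<k$, then $\Tf\le2m\Ts$, and the cost is $k\Ts\,{\rm polylog}\,N$. Sum over the runs.
\end{proof}

\section{Regularization That Preserves the Solver}\label{sec:shatter}

We must now produce (\ref{eq:tame}) with $\log N$ polylogarithmic. Perturbations within the sparsity pattern cannot do this. Let $A$ be any tridiagonal matrix within $1/100$ of the nilpotent Jordan block. The similarity $\diag(10^{-j})$ shows that its spectral radius is below $1/4$, while the corner entry of $A^{n-1}$ has modulus at least $0.99^{n-1}$. Every eigenvector matrix of $A$ thus has condition number at least $3^{n-1}$. We shall instead perturb a larger system, of which $A$ is a Schur complement.

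\subsection{Tree realizations}

Consider a matrix $K$ whose indices are distributed among the nodes of the tree. Node $v$ has $k_v$ indices, namely those of $J_v$ and some \emph{internal} ones. Suppose that the block $K_{uv}$ vanishes unless $u=v$ or $u$ and $v$ are neighbors in the tree. Write $K_{11},K_{12},K_{21},K_{22}$ for the blocks of the other partition, into the original indices and the internal ones. We call $K$ a \emph{realization} of $M$ with \emph{bound} $\nu\ge2$ if
\[
M=K_{11}-K_{12}K_{22}^{-1}K_{21},
\]
and the order of $K$, $\|K\|$ and $\|K_{22}^{-1}\|$ are all at most $\nu$. With $K(z)=K-z\diag(I_n,0)$, the resolvent $(M-z)^{-1}$ is the leading block of $K(z)^{-1}$. Extended systems of this kind are familiar from fast solvers for semiseparable matrices~\cite{cdglp}.

\begin{lemma}\label{lem:real}
A matrix $A$ with $\|A\|\le1$ and a dissection tree of height $O(\log n)$ has a realization with $k_v\le2b_v$ and bound $n^{O(1)}$.
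\end{lemma}
\begin{proof}
If $u$ is a child of $v$, then $\partial_u\subset J_v\cup\partial_v$. Given $x$, introduce at each node the internal vectors $y_v=x[\partial_v]$ and $t_v=A[\partial_v,D_v]\,x[D_v]$. Extend each $t_u$ by zero. With sums taken over the children $u$ of $v$,
\begin{align*}
y_u&=(x[J_v],y_v)[\partial_u],\\
t_v&=A[\partial_v,J_v]\,x[J_v]+\textstyle\sum_ut_u[\partial_v],\\
(Ax)[J_v]&=A[J_v,J_v]\,x[J_v]+A[J_v,\partial_v]\,y_v+\textstyle\sum_ut_u[J_v].
\end{align*}
The first two lines, with all terms moved to the left, define the internal rows of $K$. The right side of the third defines the original rows. Only neighboring nodes are coupled. The internal equations copy entries down the tree and add entries up the tree, and there is at most one route from one internal variable to another. Hence $K_{22}^{-1}$ has entries $0$ and $1$. The order of $K$ is $n^{O(1)}$, and its entries have modulus at most one.
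\end{proof}

\subsection{Eigenvalue gaps and eigenvector conditioning}

Gaps will come from the following lemma. It is an averaged form of Lyapunov's inequality for zeros of solutions of second-order equations; compare~\cite{nehari}.

\begin{lemma}\label{lem:lyap}
Let $\chi$ be a polynomial of degree at least two with all zeros in $|z|\le\varrho$, and let $\gamma\ge0$ be the least distance between two of its zeros, counted with multiplicity. Then, with respect to area,
\[
\int_{|z|\le2\varrho}|\chi''/\chi|^{3/2}\ \ge\ 1/\gamma .
\]
\end{lemma}
\begin{proof}
At a multiple zero $\chi''/\chi$ has a double pole, and the integral diverges. Otherwise let $a$ and $a'$ be zeros at distance $\gamma$. For $0<\alpha<\pi/4$, join them by a path $\ell_\alpha$ of two equal segments, on a fixed side of $[a,a']$ and at angle $\alpha$ to it. The length of the path is $\gamma/\cos\alpha$. Let $\mu>0$ be the maximum of $|\chi'|$ on the path, attained at $z_0$. Let $t(z)$ be the distance to the nearer endpoint, so that $|\chi(z)|\le\mu\,t(z)$ on the path. Since $\chi'$ integrates to zero along it,
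\[
\mu\gamma=\Bigl|\int_{\ell_\alpha}(\chi'(z_0)-\chi'(z))\,dz\Bigr|
\le\frac{\gamma}{\cos\alpha}\int_{\ell_\alpha}|\chi''|\,|dz|
\le\frac{\mu\gamma}{\cos\alpha}\int_{\ell_\alpha}\Bigl|\frac{\chi''}{\chi}\Bigr|\,t(z)\,|dz| .
\]
The last integral is thus at least $\cos\alpha$. The paths sweep out a triangle of area $\gamma^2/4$ inside $|z|\le2\varrho$. On each half of it, $t(z)\,|dz|\,d\alpha$ is the area element in polar coordinates. The integral of $|\chi''/\chi|$ over the triangle is therefore at least $\sin(\pi/4)$. By H\"older's inequality, that of $|\chi''/\chi|^{3/2}$ is at least $2^{-3/4}\cdot2/\gamma$.
\end{proof}

The next theorem perturbs only the diagonal blocks of a realization. Its resolvent estimate uses two devices from the theory of Anderson localization, averaging over a single site and expansion along a path~\cite{am}. The point is that every path in the tree is short, even when the graph of the original matrix has diameter $n$.

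\begin{theorem}\label{thm:shatter}
Let $K$ realize $M$ with bound $\nu$ on a tree of height $h$, and let $0<\eta\le1/(2\nu^2)$. Let $W=\diag(W_v)$, where the $k_v\times k_v$ blocks $W_v$ have independent entries uniform on the unit disk. Then $\wt K=K+\eta W$ realizes a matrix $\wt M$ with bound $2\nu$, and the following hold.
\begin{enumerate}
\item $\|\wt M-M\|\le10\eta\nu^5$.
\item Fix $z\in\C$, a set $\cU$ of nodes, and $v\in\cU$. Let $g^\cU$ be the inverse of the principal submatrix of $\wt K(z)$ on $\cU$. The expectation of $\|g^\cU_{vv}\|$ with respect to $W_v$ alone is at most $2\nu^2/\eta$.
\item $\E\,\|\wt K(z)^{-1}\|\le\nu^2(2\nu^3/\eta)^{2h+1}$ for every $z\in\C$.
\item With probability at least $1-2\eta$, the eigenvalues of $\wt M$ are at least $\eta^{O(1)}$ apart, and its eigenvector matrix $X$ with unit columns satisfies $\|X^{-1}\|\le\eta^{-O(h+1)}$.
\end{enumerate}
\end{theorem}
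\begin{proof}
We have $\|\eta W\|\le\eta\nu\le1/(2\nu)$. Hence $\|\wt K\|\le2\nu$, $\|\wt K_{22}^{-1}\|\le2\nu$, and $\|\wt K_{22}^{-1}-K_{22}^{-1}\|\le2\eta\nu^3$. Changing the four blocks in the Schur complement one at a time proves (1).

For $w$ uniform on the unit disk and any $a\in\C$,
\begin{equation}\label{eq:avg}
\E\,|w+a|^{-1}\le2,\qquad \E\,|w+a|^{-3/2}\le4,
\end{equation}
since both expectations are largest at $a=0$. For fixed $z$, every principal minor of $\wt K(z)$ is a nonzero polynomial in $W$, so all the inverses exist almost surely. By Cramer's rule, the $(i,j)$ entry of $g_{vv}^\cU$ is either zero or of the form $1/(\eta W_{ji}+a)$, where $a$ does not depend on $W_{ji}$. Summing (\ref{eq:avg}) over at most $\nu^2$ entries proves (2).

For distinct $u,v\in\cU$, block inversion gives
\[
g^\cU_{uv}=-g^\cU_{uu}\sum_{u'}K_{uu'}\,g^{\cU\setminus\{u\}}_{u'v},
\]
where $u'$ ranges over the neighbors of $u$ in $\cU$. Removing $u$ disconnects its neighbors from one another, so only the neighbor on the path to $v$ contributes. Let $u=v_0,v_1,\dots,v_l=v$ be that path, with $l\le2h$, and let $\cU_j$ consist of all nodes except $v_0,\dots,v_{j-1}$. Iteration gives
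\[
\|(\wt K(z)^{-1})_{uv}\|\le\nu^{l}\prod_{j=0}^{l}\|g^{\cU_j}_{v_jv_j}\| .
\]
Factor $j$ does not depend on $W_{v_0},\dots,W_{v_{j-1}}$. We may therefore integrate over $W_{v_0}$, then over $W_{v_1}$, and so on, using (2) each time. There are at most $\nu^2$ nonempty blocks, which proves (3).

For (4), let $\chi(z)=\det(z-\wt M)$, whose zeros have modulus at most $\varrho=10\nu^3$. Let $\chi_i$ and $\chi_{ij}$ be the principal minors of $z-\wt M$ that omit the indicated indices. Then $\chi''=\sum_{i\ne j}\chi_{ij}$. For an original index $i$, the variable $W_{ii}$ enters $\wt M$ only through the term $\eta W_{ii}$ in position $(i,i)$. Thus
\[
\chi/\chi_i=a-\eta W_{ii},\qquad \chi_i/\chi_{ij}=a'-\eta W_{jj},
\]
where $a$ does not depend on $W_{ii}$, and $a'$ depends on neither $W_{ii}$ nor $W_{jj}$. Integrating over $W_{ii}$ and then $W_{jj}$ gives $\E\,|\chi_{ij}/\chi|^{3/2}\le16\eta^{-3}$. By Minkowski's inequality, $\E\,|\chi''/\chi|^{3/2}\le16n^3\eta^{-3}$ for every $z$. Lemma~\ref{lem:lyap} now bounds the least eigenvalue gap $\gamma$:
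\begin{equation}\label{eq:gap}
\E\,\gamma^{-1}\le64\pi\varrho^2n^3\eta^{-3}.
\end{equation}
For $0<t<\gamma/2$, the spectral projector $P_j$ of $\wt M$ is the Cauchy integral of the resolvent over $|z-\lambda_j|=t$. Taking norms and integrating in $t$ gives
\begin{equation}\label{eq:proj}
\pi\gamma\max_j\|P_j\|\le\int_{|z|\le2\varrho}\|\wt K(z)^{-1}\| .
\end{equation}
By (3), the right side has expectation $\eta^{-O(h+1)}$. Row $j$ of $X^{-1}$ has norm $\|P_j\|$. Markov's inequality, applied to (\ref{eq:gap}) and (\ref{eq:proj}) with failure probability $\eta$ each, proves (4).
\end{proof}

The matrix $\wt M$ is generally dense. It is never formed, because systems with $\wt M-z$ are solved through $\wt K(z)$.

\section{Eigenpairs at the Cost of Linear Systems}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $A,B\in\C^{n\times n}$ have norm at most one, and let a dissection tree of height $h=O(\log n)$ be given, with costs (\ref{eq:cost}). Let $\Omega$ be a disk of radius at least $\varepsilon$, or $\C$. There is a randomized algorithm that returns a list of pairs $(\wh\lambda_j,\wh x_j)$ such that, with probability at least $1-1/n$, there exist $A'$ and $B'$ with the following properties.
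\begin{enumerate}
\item $\|A'-A\|\le\varepsilon$ and $\|B'-B\|\le\varepsilon$. The matrix $B'$ is invertible, and $B'=I$ if $B=I$. The pencil $(A',B')$ has $n$ distinct eigenvalues, and its matrix of unit eigenvectors has condition number $\exp O(\log^2n\,\log(n/\varepsilon))$.
\item The values $\wh\lambda_j$ are distinct, $\wh x_j\ne0$, and $A'\wh x_j=\wh\lambda_jB'\wh x_j$ exactly. Every eigenvalue of $(A',B')$ in $\Omega$ is listed, and every listed value is within $\varepsilon$ of $\Omega$.
\item The algorithm uses $\Ot(\Tf+e\,\Ts)$ bit operations. Here $e$ is the number of eigenvalues of $(A',B')$ in the concentric disk of twice the radius, or $e=n$ if $\Omega=\C$.
\end{enumerate}
In particular, for $B=I$ and $\Omega=\C$, it returns $\wh X$ and a diagonal $\wh\Lambda$ with $\|A-\wh X\wh\Lambda\wh X^{-1}\|\le\varepsilon$ in $\Ot(n\Ts)$ bit operations.
\end{theorem}
\begin{proof}
Whenever Theorem~\ref{thm:shatter} is applied to a realization with bound $\nu$, we take $\eta=\varepsilon/(40n\nu^5)$. The realized matrix then moves by at most $\varepsilon/4$.

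We first reduce to a single matrix. Let $K^A$ and $K^B$ be the realizations of Lemma~\ref{lem:real}. If $B=I$, put $B'=I$ and $K=K^A$. Otherwise perturb $K^B$ to $\wt K^B$, which realizes a matrix $B'$. By Theorem~\ref{thm:shatter}(3) at $z=0$, we have $\|(\wt K^B)^{-1}\|\le(n/\varepsilon)^{O(h+1)}$ except with probability $\eta$. In particular $B'$ is invertible. With $E=[\,I_n\ \ 0\,]^*$, the matrix
\[
K=\left[\begin{array}{c|cc}
0&0&E^*\\\hline
K^A_{21}&K^A_{22}&0\\
-EK^A_{11}&-EK^A_{12}&\wt K^B
\end{array}\right]
\]
realizes $E^*(\wt K^B)^{-1}EA=(B')^{-1}A$ on the same tree. Its internal part is block triangular. In either case, we have a realization of $M=(B')^{-1}A$ with $k_v\le4b_v$ and bound $\nu=(n/\varepsilon)^{O(h+1)}$.

Apply Theorem~\ref{thm:shatter} to $K$ with a fresh matrix $W$. Except with probability $2\eta$, the resulting $\wt M=X\Lambda X^{-1}$ satisfies (\ref{eq:tame}) with a parameter $N_0\ge n/\varepsilon$ that is fixed in advance and has $\log N_0=O(\log^2n\,\log(n/\varepsilon))$. Let $N$ be a sufficiently large power of two with $N_0^{10}\le N\le N_0^{O(1)}$. We apply Corollary~\ref{cor:cost} to $\wt M$.

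To solve with $\wt M-\phi$, eliminate the blocks of $\wt K(\phi)$ from the leaves to the root. This creates no new nonzero blocks. Since a node has at most three neighbors, $k$ right-hand sides take $\Ot(\Tf+k\Ts)$ arithmetic operations. The inverse of the pivot at $v$ is $g_{vv}^\cU$, where $\cU$ is the subtree at $v$. The $N^{O(1)}$ possible shifts are independent of $W$. By Theorem~\ref{thm:shatter}(2) and a union bound, with probability at least $1-1/N$ all inverse pivots at all these shifts have norm $N^{O(1)}$. An error then grows by at most a factor $N^{O(1)}$ per level, both in the factorization and in the two substitution sweeps. It suffices to perform each block operation with absolute error $N^{-O(h+1)}$, which takes polylogarithmically many bits. Condition (\ref{eq:bal}) holds with $b=\max_vb_v$. The cost is therefore $\Ot(\Tf+e\Ts)$, with $e$ counted for $\wt M$.

Finally, adjust the phases of the columns of $X$, and replace the reported columns of $X$ and entries of $\Lambda$ by their computed values. Call the results $X'$ and $\Lambda'$, and let $M'=X'\Lambda'(X')^{-1}$. Each replacement is a change of at most $1/N$. Thus $\|(X')^{-1}\|\le2N_0$, the entries of $\Lambda'$ are distinct, and
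\[
\|M'-\wt M\|=\|(X'\Lambda'-\wt MX')(X')^{-1}\|\le\sqrt n\cdot\frac{3N_0}{N}\cdot2N_0\le\frac\varepsilon4 .
\]
Put $A'=B'M'$. Then $\|A'-A\|\le\|B'\|\,\|M'-M\|\le\varepsilon$. The eigenvalues that were not replaced lie outside $\Omega$. Those that were replaced lie within $1/N$ of $\Omega$ both before and after the replacement, so $e$ is the same for $M'$ and $\wt M$. The failure probabilities sum to less than $1/n$. The last assertion uses $\Tf\le n\Ts$.
\end{proof}

For Hermitian definite pencils a diagonal perturbation suffices, and no tree is needed. We use Minami's estimate~\cite{minami,gv}, a known way to open gaps (see~\cite[Section~3.1]{simons}). If independent real variables with densities at most $\mu$ are added to the diagonal of a Hermitian matrix of order $n$, then an interval of length $t$ contains two or more eigenvalues with probability at most $(\pi\mu nt)^2/2$.

\begin{theorem}\label{thm:herm}
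Let $A$ and $B$ be Hermitian, with $\|A\|\le1$ and $\varepsilon I\preceq B\preceq I$. Fix any ordering of the indices. Let $c_j$ be the number of nonzeros in column $j$ of the symbolic Cholesky factor of their joint pattern. Let $\cI$ be a real interval, and let $e$ count the eigenvalues within $\varepsilon$ of $\cI$, with multiplicity. With probability at least $1-1/n$, and in
\[
\Ot\Bigl(\sum_jc_j^2+e\sum_jc_j\Bigr)
\]
bit operations, one can compute $\wh X$ with at most $e$ columns and a real diagonal $\wh\Lambda$ such that
\[
\|A\wh X-B\wh X\wh\Lambda\|\le\varepsilon,\qquad\|\wh X^*B\wh X-I\|\le\varepsilon .
\]
The sorted entries of $\wh\Lambda$ are within $\varepsilon$ of a run of consecutive eigenvalues that includes all those in $\cI$. Conventional matrix multiplication suffices.
\end{theorem}
\begin{proof}
Obtain $\wt A$ by adding independent variables, uniform on $[-\eta,\eta]$ with $\eta=\varepsilon^2/4$, to the diagonal of $A$. Each eigenvalue moves by at most $\varepsilon/4$ and stays in $[-2/\varepsilon,2/\varepsilon]$. Cover this range by a grid of spacing $\gamma$. If two eigenvalues are within $\gamma$ of each other, they are within $2\gamma$ of a grid point $t$. Since $B\preceq I$, we have $\|(\wt A-tB)x\|\le2\gamma\|x\|$ on the span of their eigenvectors. So $\wt A-tB$ has two eigenvalues in $[-2\gamma,2\gamma]$. By Minami's estimate, this occurs for some $t$ with probability $O(n^2\gamma/(\varepsilon\eta^2))$, which is below $1/(2n)$ for a suitable $\gamma=(\varepsilon/n)^{O(1)}$. By $B$-orthogonality, $\|X^{-1}\|\le\varepsilon^{-1/2}$. Hence $M=B^{-1}\wt A$ satisfies (\ref{eq:tame}) with $N=(n/\varepsilon)^{O(1)}$.

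We have $(\phi-M)^{-1}=(\phi B-\wt A)^{-1}B$. Let $\zeta$ be a sufficiently high power of $1/N$, and move each shift by at most $\zeta$ so that $|{\rm Im}\,\phi|\ge\zeta$. The shifts are at least $d$ away from the spectrum, so the resolvent changes by $\Os(\zeta)$. Now
\[
|{\rm Im}\,x^*(\phi B-\wt A)x|\ge\zeta\varepsilon\|x\|^2 .
\]
Every principal submatrix therefore has an inverse of norm $N^{O(1)}$, and this remains true after any perturbation of norm $\zeta\varepsilon/2$. All Schur complements and reciprocal pivots are thus $N^{O(1)}$. By the backward error analysis of Gaussian elimination~\cite[Chapter~9]{higham}, elimination in the given order attains the required accuracy with $O(\log N)$ bits.

Take $\omega=3$, $\Tf=\sum c_j^2$, $\Ts=\sum c_j$ and $b=\max c_j$. A column with $b$ nonzeros forces later columns with at least $b-1,b-2,\dots,1$ nonzeros. So $b^3\le3\Tf$, and (\ref{eq:bal}) holds. Apply Corollary~\ref{cor:cost} with $\Omega$ equal to $\cI$ enlarged by $\varepsilon/2$ at each end. The cells that meet $\Omega$ intersect the real line in an interval, so the eigenvalues found are consecutive. Their unperturbed counterparts include all eigenvalues in $\cI$ and lie within $\varepsilon$ of $\cI$.

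Take real parts of the reported values and scale the vectors to unit $B$-norm. For $N$ a sufficiently high power of $n/\varepsilon$, the results are within any prescribed power of $\varepsilon/n$ of exact $B$-orthonormal eigenpairs of $(\wt A,B)$. Replacing $\wt A$ by $A$ adds at most $\eta\|\wh X\|\le\varepsilon/2$ to the residual.
\end{proof}

Once the perturbation, the quadtree and $m$ are fixed, different squares exchange no information. In Theorem~\ref{thm:herm}, orthogonality across subintervals comes from the shared perturbation and the working precision, even when a multiple eigenvalue is divided among many of them.

\section{Examples}\label{sec:examples}

It remains to evaluate (\ref{eq:cost}). For planar graphs we need to control whole frontal matrices without a bound on the degrees. The construction is the standard one of balancing interiors and boundaries alternately.

\begin{lemma}\label{lem:planar}
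A planar graph on $n$ vertices has a dissection tree of height $O(\log n)$ in which $\sum b_v^2=O(n)$ over each level. It can be found in $\Ot(n)$ time.
\end{lemma}
\begin{proof}
In a planar graph on $k$ weighted vertices one can find, in linear time, a separator of $O(\sqrt k)$ vertices that leaves two sides with at most half of the weight each~\cite{lt}. At a node with $|D_v|\ge2$, apply this to the graph on $D_v\cup\partial_v$ formed by the edges that touch $D_v$. Put unit weights on $D_v$ at even depths and on $\partial_v$ at odd depths. Let $C_v$ be the separator and $J_v=C_v\cap D_v$. The nonempty intersections of the two sides with $D_v$ become the children. The height is $O(\log n)$, and the boundary of a child lies in the union of $C_v$ and the part of $\partial_v$ on its side.

Let $\beta_j=\sum|\partial_v|^2$ over depth $j$. There are at most $n$ nodes at that depth, so $\sum|C_v|^2=O(n+\sqrt{n\beta_j})$. Put $a_j=1$ for even $j$ and $a_j=1/2$ for odd $j$. The inequality $(x+y)^2\le1.1x^2+11y^2$ gives
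\[
\beta_{j+1}\le1.1\,a_j\beta_j+O(n+\sqrt{n\beta_j})\le1.2\,a_j\beta_j+O(n).
\]
Hence $\beta_{j+2}\le0.72\,\beta_j+O(n)$. Since $\beta_0=0$, we have $\beta_j=O(n)$. The bounds on $\sum b_v^2$ and on the time follow.
\end{proof}

For bandwidth $k\ge1$, repeated bisection by $k$ consecutive indices gives $O(n/k)$ nodes with $b_v=O(k)$. For a cubic three-dimensional grid with a fixed stencil, bisection by slabs in alternating directions gives $O(2^j)$ nodes at depth $j$, with $b_v=O((n/2^j)^{2/3})$. Substitution in (\ref{eq:cost}) proves the following.

\begin{corollary}\label{cor:examples}
For these patterns, the bit cost in Theorem~\ref{thm:main} is as follows.
\begin{center}
\begin{tabular}{l|l|l}
pattern & search disk, $e$ as in Theorem~\ref{thm:main} & all eigenpairs\\\hline
tridiagonal & $\Ot(n+ne)$ & $\Ot(n^2)$\\
bandwidth $k$ & $\Ot(nk^{\omega-1}+nk^{\omega-2}e)$ & $\Ot(n^2k^{\omega-2})$\\
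planar & $\Ot(n^{\omega/2}+ne)$ & $\Ot(n^2)$\\
3D grid, $\omega=3$ & $\Ot(n^2+n^{4/3}e)$ & $\Ot(n^{7/3})$\\
3D grid, $\omega\le5/2$ & $\Ot(n^{2\omega/3}+ne)$ & $\Ot(n^2)$
\end{tabular}
\end{center}
\end{corollary}

An explicit eigenvector matrix has $n^2$ entries, so the three bounds $\Ot(n^2)$ are optimal up to polylogarithmic factors. The tridiagonal and planar ones hold with conventional matrix multiplication.

\section{Conclusions}

For pencils with a dissection tree of logarithmic height, approximate spectral projection computes eigenpairs at nearly the cost of a multifrontal linear solve. Clusters, spurious Ritz values and Jordan blocks affect only polylogarithmic factors. For Hermitian definite pencils the same is true of every elimination ordering.

These are complexity results, and we report no numerical experiments. The working precision in the proofs exceeds that of standard hardware, and we have not tried to minimize it. The backward error in Theorem~\ref{thm:main} is normwise: the nearby pencil is in general complex and dense.

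Three questions remain. The eigenvector bound in Theorem~\ref{thm:shatter} is quasipolynomial, and we do not know whether a perturbation that preserves the solver can make it polynomial. In the non-Hermitian case our cost includes eigenvalues in an annulus around the search disk, and it would be better to pay only for those reported. Finally, Theorem~\ref{thm:core} accepts any sufficiently accurate shifted solver, so it is natural to look for regularizations that preserve a good preconditioner in place of a factorization.

\end{document}
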